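# A Short Proof of the Screening Consistency of Weighted Mean Squared Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Guan introduced the weighted mean squared deviation (WMSD) for screening $p$ binary features from $n$ independent, identically distributed observations with binary labels. Assuming $\log p=o(n)$, probabilities bounded away from 0 and 1, and a fixed minimum signal, they proved a uniform convergence rate and strong screening consistency. Their proof imports two lemmas, one of which carries tail bounds through a nonlinear expression with random denominators. We replace that step by an exact identity: the WMSD and its smoothed estimator are averages of the same function, bounded by 1, over two $2\times2$ tables. The full theorem then follows from a binomial tail bound, which is also proved here. The rate $\sqrt{\log p/n}$ requires only that $p\ge2$ and that both classes have positive probability.

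**Keywords:** binary features; feature screening; Laplace smoothing; strong screening consistency; weighted mean squared deviation

## 1. Introduction

When features greatly outnumber observations, it is common to score each feature separately and discard those with low scores. Fan and Lv [1] gave a theoretical basis for this practice in linear models. Later work developed model-free scores for classification, including the mean-variance index [2] and, for categorical data, the Chi-square statistic [3]. The main technical task in such work is to show that all the estimated scores are simultaneously close to their population values.

This article concerns the weighted mean squared deviation (WMSD) of Wang and Guan [4], a score for binary features and binary labels. Their main theorem gives its uniform convergence rate and strong screening consistency, using two lemmas of Guan, Shan and Guo [5]. We prove the theorem from first principles. The key is to write the estimation error exactly as a combination of four cell errors with coefficients in $[-1,1]$, so that no ratio has to be estimated. Related tools include continuity bounds for generalized entropy [6], influence functions for explained variance [7], and deviation bounds for Gini statistics [8,9].

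Section 2.1 sets up the problem and states the theorem. Section 2.2 presents the identity, and Section 2.3 compares the argument with earlier ones. Section 3 concludes. Appendix A contains the complete proof.

## 2. Methodology

### 2.1. Weighted Mean Squared Deviation

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i=(X_{i1},\dots,X_{ip})^\top\in\{0,1\}^p$ and $Y_i\in\{0,1\}$. Both $p$ and the common distribution may vary with $n$, and the features may depend on one another in any way. Put $\pi=\pi_1=P(Y_i=1)\in(0,1)$, $\pi_0=1-\pi$, $\theta_{kj}=P(X_{ij}=1\mid Y_i=k)$ and $\theta_j=P(X_{ij}=1)$. The population score of feature $j$ is

$$\omega_j=\sum_{k=0}^1\pi_k(\theta_{kj}-\theta_j)^2=\pi(1-\pi)(\theta_{1j}-\theta_{0j})^2,\tag{1}$$

and the true model is $\mathcal T=\{j:\omega_j\ne0\}$.

For $x,k\in\{0,1\}$, let $N_j(x,k)$ count the observations with $X_{ij}=x$ and $Y_i=k$. The true and the Laplace-smoothed probability tables are

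$$q_j(x,k)=P(X_{ij}=x,\ Y_i=k),\qquad \hat q_j(x,k)=\frac{N_j(x,k)+1}{n+4}.$$

The estimators of [4] are exactly the parameters above, computed from $\hat q_j$ in place of $q_j$. That is, $\hat\pi=\hat\pi_1=(2+\sum_iY_i)/(n+4)$, $\hat\pi_0=1-\hat\pi$, and

$$\hat\theta_{kj}=\frac{\hat q_j(1,k)}{\hat\pi_k},\qquad \hat\theta_j=\hat q_j(1,0)+\hat q_j(1,1),\qquad \hat\omega_j=\hat\pi(1-\hat\pi)(\hat\theta_{1j}-\hat\theta_{0j})^2 .$$

A threshold $c>0$ selects the model $\widehat{\mathcal M}=\{j:\hat\omega_j>c\}$.

**Theorem 1.** *Let $p\ge2$ and $0<\pi<1$. For every $n\ge1$ and $t>0$,*

$$P\Big(\max_{1\le j\le p}|\hat\omega_j-\omega_j|>4t+\frac{12}{n}\Big)\le 8p\,e^{-nt^2/2}.\tag{2}$$

*Consequently:*

*(i) $\max_{1\le j\le p}|\hat\omega_j-\omega_j|=O_p\big(\sqrt{\log p/n}\big)$.*

*(ii) Suppose also that $\log p=o(n)$ and that, for a constant $\epsilon>0$, we have $\epsilon\le\pi\le1-\epsilon$ and $|\theta_{1j}-\theta_{0j}|\ge\epsilon$ for all $j\in\mathcal T$. Then $P(\widehat{\mathcal M}=\mathcal T)\to1$ for every fixed $c$ with $0<c<(1-\epsilon)\epsilon^3$.*

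Parts (i) and (ii) contain the two conclusions of Theorem 1 in [4]. The condition $p\ge2$ is implicit there, since the stated rate is zero when $p=1$. The further assumptions $\epsilon<1/3$ and $\epsilon\le\theta_{kj}\le1-\epsilon$ of [4] are not needed, and part (i) allows $\pi$ to approach 0 or 1 at any speed. Appendix A gives the proof.

### 2.2. An Exact Identity for the Estimation Error

The apparent obstacle is that $\hat\theta_{kj}$ has a random denominator, which can be as small as $2/(n+4)$. We avoid it by finding one function whose mean is $\omega_j$ under $q_j$ and $\hat\omega_j$ under $\hat q_j$, namely

$$g_j(x,k)=(x-\theta_j)(x-\hat\theta_j)-(x-\theta_{kj})(x-\hat\theta_{kj}).\tag{3}$$

This function is affine in $x$ and symmetric in the two tables. The first property lets us compute its mean under $q_j$ by substitution, and the second then gives its mean under $\hat q_j$. The result is

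$$\hat\omega_j-\omega_j=\sum_{x,k\in\{0,1\}}g_j(x,k)\,\{\hat q_j(x,k)-q_j(x,k)\},\qquad |g_j(x,k)|\le1.\tag{4}$$

Formula (4) holds for every realized sample, so it does not matter that $g_j$ depends on the data.

### 2.3. The Relationships with Earlier Arguments

The proof in [4] first records bounds that keep the parameters and estimators away from 0 and 1. It then takes tail bounds for $\hat\pi$ and $\hat\mu_{kj}=\hat q_j(1,k)$ from Lemma 1 of [5]. Finally, it invokes Lemma 2 of [5] to transfer them, with unspecified constants, to

$$\hat\pi(1-\hat\pi)\Big\{\frac{\hat\mu_{1j}}{\hat\pi}-\frac{\hat\mu_{0j}}{1-\hat\pi}\Big\}^2 .$$

Formula (4) removes both the boundedness checks and the transfer lemma. The union bound and the final threshold comparison are standard, and we use them as in [4]. The binomial estimate is a weak form of Hoeffding's inequality [10], reproduced with its usual convexity proof.

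The closest deterministic result known to us is due to Xu [6, Theorem 1 and Corollary 2]: the minimum expected value of a bounded loss is Lipschitz in total variation distance. By the law of total variance, $\omega_j$ is a difference of two such minima. Thus the inequality $|\hat\omega_j-\omega_j|\le\sum_{x,k}|\hat q_j(x,k)-q_j(x,k)|$ can also be derived from that work, and we do not claim it as new. The identity (4) reaches it without a variance decomposition or any minimization. When the two tables coincide, $g_j-\omega_j$ is the known influence function of the variance of a conditional mean (see, e.g., [7]). The symmetric form (3) turns the corresponding first-order expansion into an exact formula.

For a binary feature, $2\omega_j$ is also a Gini distance covariance and a decrease in Gini impurity. Zhang et al. [8] give exponential bounds for a U-statistic estimator of the former, and De Rosa and Cesa-Bianchi [9] give confidence intervals for the Gini splitting criterion. Those results concern unsmoothed estimators, so using them here would require a further comparison with $\hat\omega_j$. Formula (4) applies directly to the smoothed table.

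**Remark 1.** The proof of (4) does not use the number of classes. It holds unchanged for $K$ classes of positive probability, if $\omega_j$ is defined as $\sum_k\pi_k(\theta_{kj}-\theta_j)^2$ and estimated from the table $\hat q_j=(N_j+1)/(n+2K)$.

## 3. Conclusions

For binary features and labels, the error of the WMSD estimator is at most the sum of the absolute errors in four cell probabilities. Its uniform convergence is therefore a statement about binomial counts. The quantitative assumptions on class balance and signal strength are needed only to separate the relevant scores from zero. As in [4], the consistency result concerns a fixed threshold. The Pearson correlation rule proposed there for choosing the model size is a separate question and is not treated here.

## Appendix A. Proof of Theorem 1

*The identity (4).* Fix the sample and a feature $j$, and drop the index $j$. For $x\in\{0,1\}$, both products in (3) lie in $[0,1]$, so $|g(x,k)|\le1$.

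The terms $x^2$ in (3) cancel, so $g$ is affine in $x$. Averaging over $x$ within class $k$ under $q$ therefore amounts to setting $x=\theta_k$, which makes the second product vanish. Since $\sum_k\pi_k(\theta_k-\theta)=0$,

$$\sum_{x,k}g(x,k)\,q(x,k)=\sum_k\pi_k(\theta_k-\theta)(\theta_k-\hat\theta)=\sum_k\pi_k(\theta_k-\theta)^2=\omega .$$

Exchanging $q$ and $\hat q$ leaves $g$ unchanged, so also $\sum_{x,k}g(x,k)\,\hat q(x,k)=\hat\omega$. Subtracting gives (4).

*The bound (2).* Consider one cell, with count $N$ and probability $q$. Then $N-nq$ is a sum of $n$ independent variables $W_i\in[-1,1]$ with mean zero. Convexity gives $e^{\pm tW_i}\le\cosh t\pm W_i\sinh t$, so $Ee^{\pm tW_i}\le\cosh t\le e^{t^2/2}$. By Markov's inequality,

$$P(|N-nq|>nt)\le2e^{-nt^2}e^{nt^2/2}=2e^{-nt^2/2}.$$

Hence, with probability at least $1-8pe^{-nt^2/2}$, all $4p$ cells satisfy

$$|\hat q-q|=\frac{|N-nq+1-4q|}{n+4}\le t+\frac3n .$$

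On this event, (4) gives $D_n:=\max_j|\hat\omega_j-\omega_j|\le4t+12/n$. This proves (2).

*Part (i).* Take $t=A\sqrt{\log p/n}$ with $A\ge2$. Since $p\ge2$, we have $12/n\le15\sqrt{\log p/n}$, and so

$$P\Big(D_n>(4A+15)\sqrt{\log p/n}\Big)\le8p^{1-A^2/2}\le2^{4-A^2/2}.$$

The last bound does not depend on $n$ and tends to zero as $A\to\infty$.

*Part (ii).* By (1), $\omega_j\ge(1-\epsilon)\epsilon^3$ for $j\in\mathcal T$, while $\omega_j=0$ for $j\notin\mathcal T$. Thus $\widehat{\mathcal M}=\mathcal T$ whenever $D_n<\min\{c,\ (1-\epsilon)\epsilon^3-c\}$. By (i) and $\log p=o(n)$, this event has probability tending to 1. $\square$
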